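# SPANNING TREES AND LIMIT THEOREMS FOR BOUNDED EMPIRICAL PROCESSES UNDER INCREMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

> Let $(T,d)$ be a countable metric space of diameter at most one, and let $\{f_t: t\in T\}$ be a class of $[0,1]$-valued functions about which we know only that $P|f_s-f_t|\le d(s,t)$. We determine how large its empirical process can be. For every finite set of indices and every sample size $n$, the largest possible expected maximum of the centered sums is, up to universal constants, the smaller of $n$ and the expected maximum of a symmetric Poisson walk of intensity $n$ on the best spanning tree. It follows that the increment condition forces the central limit theorem if and only if it forces the law of large numbers. This happens exactly when the finite subsets of $T$ can be covered by boundedly many generations of paths, with a uniform bound on the sum of some fixed power of their lengths. The equivalence of the two limit theorems is also proved for $[0,1]$-valued classes under $L_p$ increment conditions, $1\le p<\infty$.

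*AMS subject classifications.* Primary 60F17, 60G17; secondary 60B12, 60E15.

*Key words and phrases.* Empirical processes, Donsker classes, increment conditions, chaining, spanning trees, rectifiability.

**1. Introduction.** Let $X_1,X_2,\dots$ be independent observations with law $P$ on a measurable space $(S,\mathscr S)$. Write $P_n$ for the empirical measure of the first $n$ of them, and $\nu_n=n^{1/2}(P_n-P)$. A class of functions is *Glivenko–Cantelli* if $P_n-P$ tends to zero uniformly over it (the law of large numbers, LLN). It is *Donsker* if $\nu_n$ converges in law, for the uniform norm, to a tight Gaussian process (the central limit theorem, CLT).

The size of a Gaussian process is determined by a metric on its index set (Talagrand, 1987a). For empirical processes this is not so. Giné and Zinn (1984) proved that a suitably measurable class of sets is Donsker exactly when it is pregaussian and satisfies a random entropy condition. By Talagrand (1988) the latter can be taken to be $\ln\Delta_n=o(n^{1/2})$ in probability, where $\Delta_n$ is the number of subsets that the class cuts from the sample. Pregaussianity depends only on the distances $P(A\,\Delta\,B)$. The entropy condition needs much more information, and so do the later characterizations for classes of functions (Talagrand, 1987b; Bednorz and Martynek, 2022).

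There are, however, two classical situations in which the distances are enough. A sequence of sets with $\sum_m P(A_m)^q<\infty$ for some $q$ is Donsker (Dudley, 1978, Theorem 2.1). Also, a bounded, suitably regular process on $[0,1]$ with $E|X(t)-X(s)|\le|t-s|$ satisfies the CLT (Giné and Zinn, 1984, Theorem 7.4). Here we find out exactly how much the distances can tell.

Let $(T,d)$ be a countable metric space of diameter at most one. We consider all classes of measurable functions, on all probability spaces, such that

$$0\le f_t\le 1,\qquad P|f_s-f_t|\le d(s,t),\qquad s,t\in T. \tag{1.1}$$

For indicators the exponent in (1.1) is immaterial, so for classes of sets this covers bounds on any moment of the increments. For finite $A\subset T$ let

$$W_n(A)=\sup E\max_{t\in A}\sum_{i=1}^n\big(f_t(X_i)-Pf_t\big), \tag{1.2}$$

the supremum being over all these classes.

Now take a tree with vertex set $A$ and give each edge $\{s,t\}$ the length $d(s,t)$. Run a walk from a root along the branches, with jumps $\pm1$ at rate $n$ per unit length. Let $V_n(A)$ be the expected maximum of this walk over $A$, minimized over all such trees. Our main result (Theorem 5.1) is that

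$$K^{-1}\big(n\wedge V_n(A)\big)\le W_n(A)\le 6\big(n\wedge V_n(A)\big) \tag{1.3}$$

for all $n$ and $A$, with $K$ universal. Thus chaining along one spanning tree extracts, up to a constant, all the information in (1.1). When $n$ times the length of a minimal spanning tree is at most one, $V_n(A)$ is of the order of that product. As $n\to\infty$, $n^{-1/2}V_n(A)$ becomes equivalent to Talagrand's functional $\gamma_2(A,d^{1/2})$. Note that (1.3) describes the worst class compatible with $d$, and not each individual class.

From (1.3) we deduce (Theorem 6.2) that the following are equivalent:

- every class satisfying (1.1) is Donsker;
- every class of sets satisfying (1.1) is Glivenko–Cantelli;
- $T$ is *rectifiable of finite order*.

The last condition means that the finite subsets of $T$ are covered by boundedly many generations of paths, each starting on its parent, with a uniform bound on $\sum(\text{length})^q$ for some $q$. So the two situations above, combined a finite number of times, are the only ways in which (1.1) can force the CLT. Theorem 7.1 shows that "LLN for all classes" still implies "CLT for all classes" when the $L_1$ norm in (1.1) is replaced by the $L_p$ norm, $p<\infty$. For $p>1$ we do not give a geometric description.

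Earlier CLT's under moment conditions on increments are mostly sufficient conditions, either on an interval or in terms of entropy; see Hahn (1978), Pisier (1980), Bloznelis and Paulauskas (1994) and Krätschmer and Urusov (2021). On general metric spaces the closest work is that of Talagrand (1990) and Bednorz (2006) on the boundedness of a single process under an Orlicz increment condition. For first moments, Bednorz's sufficient condition is $\sup_t\int_0^1 m(B(t,\varepsilon))^{-1}d\varepsilon<\infty$ for some probability measure $m$, and this fails already for $[0,1]$. The order of growth of the covering numbers cannot decide our problem (Example 6.5).

The paper is organized as follows. Section 2 contains notation and a chaining lemma. Section 3 gives a comparison theorem of Sudakov–Fernique type for classes of sets, and with it the upper bound in (1.3). Section 4 is the main step, the construction of the tree. It starts from the partitioning method of Talagrand (2021, Chapter 2). That method treats one scale at a time, which is not enough at distances below $1/n$, where jumps are rare. There we use the "moats" of Steiner tree algorithms (Agrawal, Klein and Ravi, 1995; Goemans and Williamson, 1995) to treat arbitrarily many scales at once. Section 5 completes the proof of (1.3), and Sections 6 and 7 contain the limit theorems.

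**2. Basic preliminaries.** Throughout, $(T,d)$ is a countable metric space, so no measurability problems arise. Its diameter is restricted only where stated. $A$ and $M$ are nonempty finite subsets of $T$, and $B(y,r)$ is a closed ball. The $\varepsilon_i$ are Rademacher variables independent of everything else. Up to Section 5, $K$ is a universal constant which may change from line to line.

(a) *Dominated classes and random sets.*

2.1. DEFINITION. A class $\{f_t:t\in T\}$ is *$d$-dominated* if it satisfies (1.1). A set $C\subset T$ *splits* $M$ if $1_C$ is not constant on $M$.

For a random subset $C$ of $T$, with independent copies $C_i$, put

$$R_n(C,A)=E\max_{t\in A}\sum_{i=1}^n\varepsilon_i1_{C_i}(t).$$

To a $[0,1]$-valued class we associate $C=\{t:f_t(X_1)>\omega\}$, where $\omega$ is uniform on $[0,1]$ and independent of $X_1$. Then $\Pr\{C\text{ splits }\{s,t\}\}=P|f_s-f_t|$. Symmetrization and Jensen's inequality give

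$$E\max_{t\in A}\sum_{i=1}^n(f_t(X_i)-Pf_t)\le 2R_n(C,A). \tag{2.1}$$

Conversely, a random set $C$ defines the class of sets $\{t\in C\}$, $t\in T$. For this class, desymmetrization gives

$$R_n(C,A)\le 2nE\sup_t|(P_n-P)f_t|+n^{1/2}. \tag{2.2}$$

(b) *Poisson cuts and walks on trees.* A *cut measure* is a finite Borel measure $\lambda$ on the space $\{0,1\}^T$ of subsets of $T$. If $\{C_j\}$ is a Poisson process with intensity $\lambda$, we write

$$Z^\lambda_t=\sum_j\varepsilon_j1_{C_j}(t),\qquad w(\lambda,M)=E\max_{t\in M}Z_t^\lambda,\qquad \lambda[M]=\lambda\{C: C\text{ splits }M\}.$$

By independence and Jensen's inequality,

$$w(\lambda,M)\le w(\lambda+\mu,M)\le w(\lambda,M)+w(\mu,M). \tag{2.3}$$

We call $\lambda$ *admissible* if $\lambda[\{s,t\}]\le d(s,t)$ for all $s,t\in T$, and we set

$$U(A)=\sup\{w(\lambda,A):\lambda\text{ admissible}\}.$$

A finite rooted tree $\tau$ with edge lengths $\ell(e)\ge0$ defines a cut measure $\lambda_\tau$ on its vertices. It gives mass $\ell(e)$ to the set of vertices below $e$. The process $Z^{\lambda_\tau}$ is the walk on $\tau$, and $\lambda_\tau[M]$ is the length of the smallest subtree containing $M$. Let $w(\tau)$ be the expected maximum of the walk, which does not depend on the root. A *spanning tree* of $A$ has vertex set $A$ and edge lengths given by $d$. Thus

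$$V_n(A)=\min\{w(n\lambda_\tau,A):\tau\text{ a spanning tree of }A\}.$$

2.2. LEMMA. $(1\wedge\lambda[M])/2e\le w(\lambda,M)\le\lambda[M]/2$.

PROOF. By symmetry, $2w(\lambda,M)$ is the expected oscillation of $Z^\lambda$ on $M$. The oscillation is at most the number of $C_j$ that split $M$, which gives the upper bound. For the lower bound, (2.3) lets us assume that $\lambda$ is carried by the sets splitting $M$ and has mass $a=1\wedge\lambda[M]$. With probability $ae^{-a}\ge a/e$ there is exactly one $C_j$, and then the oscillation is one. □

(c) *A chaining lemma.* Let $\Pi(a)$ be the difference of two independent Poisson variables of mean $a/2$. Then $Ee^{\theta\Pi(a)}=e^{ah(\theta)}$, where $h(\theta)=\cosh\theta-1$. For $\rho,u>0$ define

$$\theta(\rho,u)=h^{-1}(u/\rho),\qquad \varphi(\rho,u)=u/\theta(\rho,u).$$

The function $\varphi$ increases in $u$. Up to universal factors it equals $(\rho u)^{1/2}$ for $u\le\rho$, and $u/\ln(eu/\rho)$ for $u\ge\rho$. Let $m(a,i)$ be the expected maximum of $i$ independent copies of $\Pi(a)$, and put

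$$u(\rho,i)=3+2\ln_+(1/\rho)+2\ln i.$$

2.3. LEMMA. *For all $\rho>0$ and $i\ge1$,*

$$\varphi(\rho,u(\rho,i))\le K\big[m(\rho/4,i)+(1\vee\rho^{1/2})\big].$$

PROOF. For every $a>0$,

$$\Pr\{\Pi(a)\ge(1\vee a^{1/2})/2\}\ge(1\wedge a)/16. \tag{2.4}$$

For $a\le1$, consider the event that there is a single jump and it is positive. For $a\ge1$, use the Paley–Zygmund inequality with $E\Pi(a)^2=a$ and $E\Pi(a)^4\le4a^2$.

Now let $a=\rho/4$. Writing $\Pi(a)$ as a sum of $k$ independent copies of $\Pi(a/k)$, we get $\Pr\{\Pi(a)\ge x_k\}\ge e^{-y_k}$ for $k\ge 1$, where

$$x_k=(k\vee(ak)^{1/2})/2,\qquad y_k=k\ln\big(16(1\vee k/a)\big).$$

Put $x_0=y_0=0$, and let $k$ be the largest integer with $y_k\le\ln i$. The maximum of $i$ copies is at least $x_k$ with probability at least $1/2$. Its negative part has mean at most $a^{1/2}$. Hence $m(a,i)\ge x_k/2-a^{1/2}$.

On the other hand, $u(\rho,i)\le2y_1+2y_{k+1}\le4y_{k+1}$. The estimates for $\varphi$ give $\varphi(\rho,4y_j)\le Kx_j$, both for $j\le a$ and for $j>a$. Since $x_{k+1}\le x_k+x_1$, the lemma follows. □

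A *chain* in a rooted forest is a sequence of vertices, possibly empty, which starts at a root and passes each time to a child.

2.4. LEMMA. *Let the vertices $\sigma$ of a finite rooted forest carry numbers $\rho_\sigma>0$, $u_\sigma\ge1$ and independent random variables $\xi_\sigma$. Assume:*

(i) *$\sum e^{-u_\sigma}\le1$, the sum being over the roots or over the children of any one vertex;*

(ii) *$\sum_{l\ge i}\rho_{\sigma_l}\le3\rho_{\sigma_i}$ for every chain $(\sigma_l)$ and every $i$;*

(iii) *$\ln Ee^{\theta\xi_\sigma}\le B\rho_\sigma h(\theta)$ whenever $\theta\ge\theta(\rho_\sigma,u_\sigma)$.*

*Then, with both maxima taken over all chains,*

$$E\max\sum_l\xi_{\sigma_l}\le(3+3B)\max\sum_l\varphi(\rho_{\sigma_l},u_{\sigma_l}).$$

PROOF. Write $\varphi_\sigma=\varphi(\rho_\sigma,u_\sigma)$. Let $\theta_\sigma$ be the largest value of $\theta(\rho,u)$ over $\sigma$ and its ancestors, attained at $\sigma^*$, say. Define

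$$a_\sigma=\frac{u_\sigma+\ln2+B\rho_\sigma h(\theta_\sigma)}{\theta_\sigma}\le2\varphi_\sigma+B\frac{\rho_\sigma}{\rho_{\sigma^*}}\varphi_{\sigma^*}.$$

By (ii), $\sum a_\sigma\le(2+3B)\sum\varphi_\sigma$ along every chain.

Starting from the leaves, put $Y_\sigma=\xi_\sigma-a_\sigma+D_\sigma$. Here $D_\sigma$ is the maximum of $0$ and of $Y_\beta$ over the children $\beta$ of $\sigma$. We claim that $Ee^{\theta_\sigma Y_\sigma}\le e^{-u_\sigma}$. Since $\theta_\beta\ge\theta_\sigma$, we have

$$e^{\theta_\sigma D_\sigma}\le1+\sum_\beta e^{\theta_\beta Y_\beta}.$$

By induction and (i), the right side has mean at most $2$. The claim follows from (iii) and independence.

Finally, the maximum over chains of $\sum(\xi_\sigma-a_\sigma)$ is at most the sum of $Y_\sigma^+$ over the roots. Its mean is therefore at most $\sum e^{-u_\sigma}/\theta_\sigma\le\max\varphi_\sigma$, the sum and the maximum being over the roots. □

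(d) *Facts from the literature.* Let $\operatorname{mst}(M)$ be the length of a minimal spanning tree of $M$. We use three elementary facts.

- For any positive weights on the pairs of a finite set, the minimal weight of a spanning tree is $\int_0^\infty(c(s)-1)\,ds$. Here $c(s)$ is the number of components of the graph formed by the pairs of weight at most $s$.
- The vertices of a tree of length $\ell$ in a metric space, or any subset of them, can be ordered into a path of length at most $2\ell$.
- By deleting edges, a path of length $\ell$ can be cut into at most $1+\ell/r$ paths of length at most $r$. We call these *runs*.

We also use Bernstein's inequality, the Mecke formula (Last and Penrose, 2018, Theorem 4.1), and the next two theorems.

2.5. THEOREM (Gupta, 2001). *Let $A$ be a set of vertices of a finite weighted tree with path metric $d_0$. There is a weighted tree with vertex set $A$ whose path metric lies between $d_0$ and $8d_0$.*

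2.6. THEOREM (a case of Giné and Zinn, 1984, Theorem 3.1). *Let a countable class of functions bounded by one have $L_2(P)$ covering numbers with $\int_0^1(\ln N(\varepsilon))^{1/2}d\varepsilon<\infty$. Suppose that, for every $\varepsilon>0$, the supremum of $|\nu_n(f-g)|$ over the pairs with $P(f-g)^2\le\varepsilon n^{-1/2}$ tends to zero in probability. Then the class is Donsker.*

**3. A comparison theorem for classes of sets.** The Sudakov–Fernique theorem compares Gaussian processes through pairs of indices. For classes of sets there is an analogue in which finite sets of indices replace pairs. Slepian-type inequalities for infinitely divisible vectors were given by Samorodnitsky and Taqqu (1993). The observation that an integer-valued maximum moves only through the current leaders is familiar in prediction with expert advice; see Gravin, Peres and Sivan (2016).

3.1. THEOREM. *Let $C,D$ be random sets and let $\lambda,\mu$ be cut measures. Each hypothesis below is assumed for all $M\subset A$.*

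(a) *If $\Pr\{C\text{ splits }M\}\le\kappa\Pr\{D\text{ splits }M\}$, where $\kappa\ge1$, then $R_n(C,A)\le\kappa R_n(D,A)$.*

(b) *If $\Pr\{C\text{ splits }M\}\le\lambda[M]$, then $R_n(C,A)\le3w(n\lambda,A)$.*

(c) *If $\lambda[M]\le\mu[M]$, then $w(\lambda,A)\le w(\mu,A)$.*

PROOF. Let $z:A\to\mathbb Z$, and let $M$ be the set where $z$ is maximal. Adding $1_C$ raises the maximum by one if $C$ meets $M$, and otherwise leaves it unchanged. Subtracting $1_C$ lowers it by one if $M\subset C$, and otherwise leaves it unchanged. Therefore

$$E\max(z+\varepsilon_11_C)=\max z+\tfrac12\Pr\{C\text{ splits }M\}. \tag{3.1}$$

For $\kappa=1$, (a) follows by replacing the $C_i$ by the $D_i$ one at a time, conditioning on the other summands. In general, let $C'$ equal $C$ with probability $1/\kappa$, independently of $C$, and let it be empty otherwise. The case $\kappa=1$ applies to $C'$, and Jensen's inequality gives $R_n(C,A)\le\kappa R_n(C',A)$.

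For (b), form $C'$ with $\kappa=3$. By Lemma 2.2 and (3.1),

$$E\max(z+Z^\lambda)\ge\max z+w(\lambda,M)\ge E\max(z+\varepsilon_11_{C'}).$$

Now replace the summands one at a time by independent copies of $Z^\lambda$.

For (c), apply (a) to the laws $\lambda/n$ and $\mu/n$, each completed by an atom at the empty set, and let $n\to\infty$. The sums converge in law to $Z^\lambda$ and $Z^\mu$ on $A$, and they have bounded second moments. □

3.2. COROLLARY. $W_n(A)\le6V_n(A)$ *and* $U(A)\le V_1(A)$.

PROOF. Let $\tau$ be a spanning tree of $A$. A set that splits $M$ must split an edge of the smallest subtree containing $M$. So $\Pr\{C\text{ splits }M\}\le\lambda_\tau[M]$ if $C$ comes from a $d$-dominated class, and $\lambda[M]\le\lambda_\tau[M]$ if $\lambda$ is admissible. Apply (2.1) and Theorem 3.1. □

**4. The best spanning tree.** In this section we reverse the second inequality of Corollary 3.2. The set $A$ is fixed and $U=U(A)$.

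4.1. THEOREM. *For every countable metric space $T$ and every finite $A\subset T$,*

$$U(A)\le V_1(A)\le KU(A).$$

(a) *Gluing cut measures.* For $y\in A$ and $r>0$, let $\mathscr L(y,r)$ consist of the admissible $\lambda$ such that

$$\lambda\{C:t\in C\}\le(r-d(y,t))^+\qquad\text{for all }t\in T.$$

Define

$$F(y,r)=\sup\{w(\lambda,A\cap B(y,r)):\lambda\in\mathscr L(y,r)\}.$$

Then $0\le F\le U$, and $F$ is nondecreasing in $r$.

Let $y_a\in A$ and $r_a>0$, for $a$ in a finite set, be such that

$$g_{ab}:=d(y_a,y_b)-r_a-r_b>0\qquad\text{for }a\ne b.$$

For $s>0$, join $a$ and $b$ when $g_{ab}\le2s$. To each component $\Gamma$ of this graph associate the *moat*

$$C_{s,\Gamma}=\bigcup_{a\in\Gamma}B(y_a,r_a+s).$$

For fixed $s$ the moats are disjoint. Given $s_0>0$, let $\mu=\int_0^{s_0}\sum_\Gamma\delta_{C_{s,\Gamma}}\,ds$.

4.2. LEMMA. *If $d(y,y_a)+r_a+s_0\le r$ for all $a$, then*

$$F(y,r)\ge\min_aF(y_a,r_a)+w(\mu,\{y_a\}_a).$$

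PROOF. Take any $\lambda_a\in\mathscr L(y_a,r_a)$. Each is carried by subsets of $B(y_a,r_a)$, and these balls are disjoint. We first show that $\lambda=\mu+\sum_a\lambda_a$ belongs to $\mathscr L(y,r)$.

Let $\psi(t)=\min_a(d(t,y_a)-r_a)$, a 1-Lipschitz function. The sets containing $t$ have mass at most $\psi(t)^-$ under $\sum\lambda_a$. Also, $t$ lies in a moat of parameter $s$ exactly when $s\ge\psi(t)$. Hence

$$\lambda\{C:t\in C\}\le(s_0-\psi(t))^+\le(r-d(y,t))^+.$$

To check admissibility, take $t,t'\in T$, with the minima in $\psi$ attained at $a$ and $b$. If $a=b$ and both points lie in $B(y_a,r_a)$, then only $\lambda_a$ charges sets splitting them, and there is nothing to prove. Otherwise, with $g_{aa}=0$, put

$$s^*=\max\{\psi(t),\psi(t'),g_{ab}/2\}>0.$$

For $s\ge s^*$ the two points lie in the same moat. A set splitting them contains one of them, so the preceding count gives

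$$\lambda[\{t,t'\}]\le(s^*-\psi(t))+(s^*-\psi(t')).$$

If $s^*$ is $\psi(t)$ or $\psi(t')$, the right side is $|\psi(t)-\psi(t')|$. In the remaining case it is $d(y_a,y_b)-d(t,y_a)-d(t',y_b)$. Both are at most $d(t,t')$.

Now write $Z^\lambda=Z^\mu+\sum_aZ^{\lambda_a}$, with independent terms. On $B(y_a,r_a)$ the first term is constant, and $Z^{\lambda_b}$ vanishes for $b\neq a$. Choose $a$ to maximize $Z^\mu_{y_a}$, and then maximize $Z^{\lambda_a}$ over $A\cap B(y_a,r_a)$. By independence,

$$w(\lambda,A\cap B(y,r))\ge w(\mu,\{y_a\}_a)+\min_aw(\lambda_a,A\cap B(y_a,r_a)).$$

Taking suprema over the $\lambda_a$ proves the lemma. □

4.3. COROLLARY. (a) *If $y_1,\dots,y_i\in A$ are more than $\rho$ apart and $d(y,y_a)+\rho/2\le r$ for all $a$, then*

$$F(y,r)\ge\min_aF(y_a,\rho/4)+m(\rho/4,i).$$

(b) *If $y_a\in A\cap B(y,2r)$, $0<r_a\le r$, and $d(y_a,y_b)\ge2(r_a+r_b)$ for $a\ne b$, then*

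$$F(y,8r)\ge\min_aF(y_a,r_a)+\frac1{2e}\Big(1\wedge\frac{\operatorname{mst}(\{y_a\}_a)}4\Big).$$

PROOF. For (a), take $r_a=s_0=\rho/4$. No two indices are ever joined, so the $Z^\mu_{y_a}$ are independent copies of $\Pi(\rho/4)$.

For (b), take $s_0=2r$, so that the graph is connected at $s=s_0$. Whenever it is disconnected, every moat splits $\{y_a\}_a$. Hence $\mu[\{y_a\}_a]$ is at least half the minimal weight of a spanning tree for the weights $g_{ab}$. Since $g_{ab}\ge d(y_a,y_b)/2$, Lemma 2.2 finishes the proof. □

(b) *Proof of Theorem 4.1.* We may assume $\#A\ge2$. Suppose first that $U<1/6$. Corollary 4.3(b), applied to all the points of $A$ with small radii, gives $\operatorname{mst}(A)\le8eU$. Then $V_1(A)\le4eU$ by Lemma 2.2. So it is enough to prove that

$$V_1(A)\le K(1+U). \tag{4.1}$$

*Step 1: a tree of nets.* Let $\rho_j=32^{-j}$. Choose $j_0$ with $\rho_{j_0+1}<\operatorname{diam}A\le\rho_{j_0}$. Choose $j_1>j_0$ such that the points of $A$ are more than $\rho_{j_1}$ apart, and put $A_{j_1}=A$.

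For $j=j_1-1,\dots,j_0$, go through $A_{j+1}$ in order of decreasing $F(\cdot,\rho_j/4)$. Keep a point if it is more than $\rho_j$ away from all those already kept. The kept points form $A_j$. The parent of $y\in A_{j+1}$ is $y$ itself if it is kept, and otherwise an earlier kept point within $\rho_j$ of it.

The pairs $v=(j,y)$, $y\in A_j$, are the *nodes* of a rooted tree. Write $y_v=y$ and $\rho_v=\rho_j$, and let $v'$ be the parent of $v$. The points of all descendants of $v$ lie in $B(y_v,2\rho_v)$. Put

$$\underline F(v)=F(y_v,\rho_v/4),\qquad \overline F(v)=F(y_v,8\rho_v).$$

Since $8\rho_v=\rho_{v'}/4$, the order of selection gives

$$\underline F(v)\le\overline F(v)\le\underline F(v'), \tag{4.2}$$

where the last term is read as $U$ when $v$ is the root.

Rank the children of each node by decreasing $\underline F$, and let $i(v)$ be the rank of $v$. By Corollary 4.3(a) and (4.2),

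$$m(\rho_v/4,i(v))\le\overline F(v')-\underline F(v)\le\underline F(v'')-\underline F(v).$$

Summing over the nodes of a branch other than the root, we get

$$\sum_vm(\rho_v/4,i(v))\le2U. \tag{4.3}$$

*Step 2: blocks.* Call $v$ *flat* if it is neither the root nor a leaf, $\rho_v\le1$, and $\lfloor6\underline F(v)\rfloor=\lfloor6\underline F(v')\rfloor$. A *block* is a connected component of the set of flat nodes. Its *top* is its node nearest to the root.

By (4.2), a branch has at most $6U+2$ nodes that are not flat and have $\rho_v\le1$. A branch leaves each block that it meets at such a node, so it meets at most $6U+2$ blocks.

Fix a block with top $v$, and put $r=\rho_v\le1$. For every node $x$ of the block, (4.2) gives

$$\overline F(v)-\underline F(x)<1/6<1/2e.$$

Call a family of nodes of the block *separated* if $d(y_x,y_z)>\rho_x\vee\rho_z$ for any two of them. Corollary 4.3(b), with radii $\rho_x/4$, shows that

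$$\text{the points of every separated family have }\operatorname{mst}<4. \tag{4.4}$$

In particular, the block has at most $5/\rho$ nodes of any one scale $\rho$.

Go through the block in order of increasing scale. Select $x$ if $y_x$ is more than $\rho_x$ away from the points of all the nodes already selected. The selected family is separated. Moreover, each node $x$ of the block has a selected node $\hat x$ with $d(y_x,y_{\hat x})\le\rho_x$. By (4.4), the selected points can be ordered into a path of length less than $8$. Cut this path into at most $9/r$ runs of length at most $r$.

*Step 3: a new tree.* We build a tree $\mathscr T$ whose vertices are labelled by points of $A$. The length of an edge is the distance between its labels. Retain the nodes that are not flat, and also the tops of blocks, each node $v$ with label $y_v$. Then add *segments* of two kinds.

1. For each block with top $v$, add a new copy of each of its runs and join the first vertex of the copy to $v$. The run together with this edge is a segment, of length at most $3\rho_v$. Give it the parameters $\rho=\rho_v$ and $u=u(\rho_v,1)$.

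2. Join each retained node $z$ other than the root to $z'$, if $z'$ is not flat. If $x=z'$ is flat, join $z$ instead to the copy of $\hat x$ in its run. This edge is a segment, of length at most $2\rho_{z'}=64\rho_z$. Give it the parameters $\rho=\rho_z$ and $u=u(\rho_z,i(z))$.

The leaves are retained, so every point of $A$ occurs as a label. The segments form a rooted forest, in which a segment is a child of the one from which it starts. We check the hypotheses of Lemma 2.4 for this forest.

For (i) there are three kinds of sums:

- over the edges leaving a node that is not flat, the sum is at most $e^{-3}\sum i^{-2}$;
- over the runs leaving a top of scale $r$, it is at most $(9/r)e^{-3}r^2$;
- over the edges leaving a run, it is at most $\sum_{j\ge0}(5/\rho_j)e^{-3}\rho_{j+1}^2\sum i^{-2}$.

All three are less than one. Hypothesis (ii) holds because the scales do not increase along a chain and each occurs at most twice.

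For a segment of the second kind, let $\xi$ be the increment of the walk on $\mathscr T$ along it. For a segment of the first kind, let $\xi$ be the number of positive jumps on it. These variables are independent. For the second kind, (iii) holds with $B=64$. For the first kind, $\theta(\rho,u)\ge1$, and for $\theta\ge1$ we have

$$\ln Ee^{\theta\xi}\le\tfrac32\rho(e^\theta-1)\le6\rho h(\theta).$$

So (iii) holds for these segments too. The value of the walk at any vertex is at most the sum of the $\xi$'s along the chain leading to it.

The retained nodes met by a chain lie on one branch of the tree of nets. By Step 2, a chain has at most $18U+6$ segments with $\rho\le1$. Segments with $\rho>1$ occur only if $D=\operatorname{diam}A>1$, and along a chain they satisfy $\sum\rho^{1/2}\le KD^{1/2}$. In that case $D^{1/2}\le KU$. To see this, take $y$ at one end of a diameter and apply (2.4) to the admissible measure $\int_0^D\delta_{B(y,s)}ds$. Lemma 2.3 and (4.3) now give

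$$\sum\varphi(\rho,u)\le K(1+U)\qquad\text{along every chain}. \tag{4.5}$$

By Lemma 2.4, $w(\mathscr T)\le K(1+U)$.

*Step 4: removing repeated labels.* Choose one vertex of $\mathscr T$ for each point of $A$. The path metric of $\mathscr T$ is then at least $d$ on $A$. Let $\tau$ be the tree on $A$ given by Theorem 2.5.

Any $M\subset A$ can be ordered into a path of length at most $2\lambda_{\mathscr T}[M]$ for the metric of $\mathscr T$. Hence $\lambda_\tau[M]\le16\lambda_{\mathscr T}[M]$. By Theorem 3.1(c) and (2.3), $w(\tau)\le16w(\mathscr T)$. Shortening the edges of $\tau$ to their $d$-lengths can only decrease $w(\tau)$. This proves (4.1). □

**5. The size of the empirical process.** It remains to turn a Poisson process of cuts into $n$ bounded summands.

5.1. THEOREM. *Let $(T,d)$ be a countable metric space of diameter at most one. For every finite $A\subset T$ and every $n\ge1$,*

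$$K^{-1}(n\wedge V_n(A))\le W_n(A)\le6(n\wedge V_n(A)).$$

*The lower bound is achieved by a $d$-dominated class of sets indexed by all of $T$.*

PROOF. The upper bound follows from Corollary 3.2 and the trivial bound $W_n(A)\le n$.

Theorem 4.1, applied to the metric $nd$, gives a measure $\lambda$, admissible for $d$, with $w(n\lambda,A)\ge V_n(A)/K$. Fix $o\in A$ and replace every cut containing $o$ by its complement. This changes neither admissibility nor $w$. Now $\lambda\{C:t\in C\}\le d(o,t)\le1$ for all $t$.

Let $\eta$ be the Poisson process of signed cuts that defines $Z=Z^{n\lambda}$. Assign each point of $\eta$ independently and uniformly to one of $n$ groups. Then $Z=Z^1+\dots+Z^n$, where the $Z^i$ are independent copies of $Z^\lambda$.

Fix an order on $A$. Let $t^*$ be the first point at which $Z$ is maximal, and let $z=Z_{t^*}\ge0$. Let $b$ be the number of negative cuts that contain $t^*$. We prove three inequalities.

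First,

$$E\sum_{i=1}^n\operatorname{sgn}Z^i_{t^*}\ge\tfrac1{32}E\big[(n\wedge z)1_{\{b\le n\}}\big]. \tag{5.1}$$

Given $\eta$, the variable $Z^1_{t^*}$ has the law of $G+H$. Here $G$ is the difference of two independent $\operatorname{Bin}(b,1/n)$ variables, and $H$ is an independent $\operatorname{Bin}(z,1/n)$ variable. Since $G$ is symmetric and $H\ge0$,

$$E\operatorname{sgn}(G+H)=E[\operatorname{sgn}(G+H)-\operatorname{sgn}G]\ge\Pr\{G=0\}\Pr\{H\ge1\}.$$

The last factor is at least $(n\wedge z)/2n$. If $b\le n$ and $n\geq 2$, the first factor is at least $(1-1/n)^{2n}\ge1/16$. If $n=1$ it equals one. This proves (5.1).

Second,

$$E[b\,(n\wedge z)]\le\tfrac n2E(n\wedge z). \tag{5.2}$$

Let $\eta_C$ be $\eta$ with one more negative cut $C$. By the Mecke formula, the left side of (5.2) equals

$$\frac n2\int E\big[1_{\{t^*(\eta_C)\in C\}}(n\wedge z(\eta_C))\big]\,\lambda(dC).$$

If $t^*(\eta_C)\in C$, then $t^*(\eta)=t^*(\eta_C)$ and $z(\eta)=z(\eta_C)+1$. So we may replace $\eta_C$ by $\eta$ to get an upper bound. Then (5.2) follows from $\lambda\{C:t^*\in C\}\le1$.

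Third,

$$E(n\wedge z)\ge\tfrac14(n\wedge Ez). \tag{5.3}$$

Let the points of $\eta$ arrive at independent uniform times in $[0,1]$. Let $\bar z\ge z$ be the largest value reached by $\max_AZ$ during this time. That maximum starts at zero and has jumps of size at most one. The strong Markov property at the hitting time of $j$ therefore gives, for positive integers $j$ and $k$,

$$\Pr\{\bar z\ge j+k\}\le\Pr\{\bar z\ge j\}\Pr\{\bar z\ge k\},\qquad\Pr\{\bar z\ge j\}\le2\Pr\{z\ge j\}.$$

For the second inequality we use the symmetry of the later increment at a point where level $j$ is reached. If $\Pr\{\bar z\ge n\}\ge1/2$, then $E(n\wedge\bar z)\ge n/2$. Otherwise the first inequality, summed over consecutive groups of $n$ levels, gives $E\bar z\le2E(n\wedge\bar z)$. In both cases the second inequality yields (5.3).

By (5.2), the event $\{b>n\}$ carries at most half of $E(n\wedge z)$. So (5.1) and (5.3) give

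$$E\max_{t\in A}\sum_{i=1}^n\operatorname{sgn}Z_t^i\ge(n\wedge V_n(A))/K. \tag{5.4}$$

The sets $D_t=\{Z^\lambda_t>0\}$ form a $d$-dominated class, because $\Pr\{Z^\lambda_s\ne Z^\lambda_t\}\le d(s,t)$. So do their complements. By symmetry,

$$\operatorname{sgn}Z^\lambda_t=\big(1_{\{Z^\lambda_t>0\}}-\Pr D_t\big)+\big(1_{\{-Z^\lambda_t\le0\}}-\Pr D_t^c\big),$$

and $-Z^\lambda$ has the law of $Z^\lambda$. Hence one of the two classes achieves half of the bound (5.4). □

5.2. REMARK. If $n\operatorname{mst}(A)\le1$, Lemma 2.2 shows that $V_n(A)$ is of order $n\operatorname{mst}(A)$. As $n\to\infty$, $n^{-1/2}V_n(A)$ tends to the smallest expected maximum of Brownian motion on the vertices of a spanning tree. This limit is of order $\gamma_2(A,d^{1/2})$. The lower estimate is the majorizing measure theorem. The upper one comes from joining representatives of the cells of an admissible sequence of partitions. For related uses of trees at this Gaussian end, see Mendel and Naor (2013).

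**6. The CLT under first moment conditions.** A *path* in $T$ is a finite sequence $\gamma$ of points. Its length $\ell(\gamma)$ is the sum of the distances between consecutive points. A *path system* is a finite family of paths arranged in generations. Those of the first generation start at a common point $o$. Every other path starts at a point of a path of the preceding generation, its parent.

6.1. DEFINITION. $T$ is *rectifiable of finite order* if there are finite $k$, $q\ge1$ and $L$ with the following property. Every finite subset of $T$ is covered by a path system with at most $k$ generations and $\sum_\gamma\ell(\gamma)^q\le L$.

6.2. THEOREM. *For a countable metric space $(T,d)$ of diameter at most one, the following are equivalent.*

(a) *Every $d$-dominated class is Donsker.*

(b) *Every $d$-dominated class of sets is Glivenko–Cantelli.*

(c) $\sup\{V_1(A):A\subset T\text{ finite}\}<\infty$.

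(d) *$T$ is rectifiable of finite order.*

The next lemma is used both here and in Section 7.

6.3. LEMMA. *Let $\{f_t\}$ be $d$-dominated, and let the covering numbers of $(T,d)$ grow at most polynomially. Suppose there is a constant $B$ with the following property. For all large $n$ and every finite $A$, there is a map $\pi:A\to T$ with $\#\pi(A)\le n^B$, $d(t,\pi t)\le1/n$ and*

$$E\max_{t\in A}\sum_{i=1}^n|f_t-f_{\pi t}|(X_i)\le B. \tag{6.1}$$

*Then $\{f_t\}$ is Donsker.*

PROOF. The entropy condition of Theorem 2.6 holds because $P(f_s-f_t)^2\le d(s,t)$. By (6.1),

$$E\max_{t\in A}|\nu_n(f_t-f_{\pi t})|\le(B+1)n^{-1/2}.$$

If $P(f_s-f_t)^2\le\varepsilon n^{-1/2}$, then $P(f_{\pi s}-f_{\pi t})^2\le3\varepsilon n^{-1/2}+6/n$. There are at most $n^{2B}$ such differences $f_{\pi s}-f_{\pi t}$. By Bernstein's inequality, the maximum of $|\nu_n|$ over them has mean $O(n^{-1/4}(\ln n)^{1/2})$. These bounds do not depend on $A$. Let $A$ increase to $T$ and apply Theorem 2.6. □

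PROOF OF THEOREM 6.2. It is clear that (a) implies (b).

(b) ⇒ (c). Suppose that (c) fails. By (2.3), for each $j\ge1$ the numbers $V_j(A)$ for the metric $2^{-j}d$ are also unbounded. Theorem 5.1 and (2.1) then give independent random sets $C^j$ and finite sets $A_j$ such that

$$\Pr\{C^j\text{ splits }\{s,t\}\}\le2^{-j}d(s,t),\qquad R_j(C^j,A_j)\ge cj,$$

where $c>0$ is universal. Fix $o\in T$ and complement $C^j$ whenever it contains $o$. By Theorem 3.1(a), both properties are preserved. Almost surely, each $t$ now belongs to only finitely many $C^j$.

Keep each $C^j$ independently with probability $1/2$, and let $C$ be the symmetric difference of those kept. It defines a $d$-dominated class of sets. If $C^j$ splits $M$, then at least one of the two sets obtained by keeping or discarding $C^j$ splits $M$. Thus

$$\Pr\{C^j\text{ splits }M\}\le2\Pr\{C\text{ splits }M\}.$$

Theorem 3.1(a) gives $R_j(C,A_j)\ge cj/2$ for every $j$. By (2.2), the class is not Glivenko–Cantelli.

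(c) ⇒ (d). By Corollary 3.2, there is an integer $U_0$ with $U(A)\le U_0$ for all $A$. The segments of Section 4, read through their labels, form a path system covering $A$. Since $\operatorname{diam}A\le1$, they all have $\rho\le1/32$. So there are at most $k=18U_0+6$ generations.

By (4.5), each segment satisfies $u\le K(1+U_0)\ln(eu/\rho)$. Hence $u\le q_0\ln(1/\rho)$, where $q_0\ge1$ depends only on $U_0$. The sum of the $u$'s along the chain ending at a segment $\sigma$ is then at most $kq_0\ln(1/\rho_\sigma)$. Iterating hypothesis (i) of Lemma 2.4, we find that $\sum\rho_\sigma^{kq_0}\le1$ in each generation. Since $\ell(\sigma)\le64\rho_\sigma$, Definition 6.1 holds with $q=kq_0$ and $L=64^qk$.

(d) ⇒ (a). We may assume that $q$ is an integer. Take a path system covering $A$, and let $\delta>0$. Cut each path of length $\ell>\delta$ into at most $2(\ell/\delta)^q$ runs of length at most $\delta$. Regard each remaining path as a single run. Let $A_0$ consist of $o$ and the first points of the runs of the long paths. Then

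$$\#A_0\le1+2L\delta^{-q}.$$

From $t\in A$, go back to the beginning of its run. If this run is a short path, continue in the same way in its parent. After at most $k$ runs we reach a point $\pi t\in A_0$, and $d(t,\pi t)\le k\delta$. Since $A$ and $\delta$ are arbitrary, $T$ has polynomial packing numbers, hence polynomial covering numbers.

Now take $\delta=n^{-2}$, with $n\ge2\vee k$, and let $\{f_t\}$ be $d$-dominated. For a run $\gamma$ put $O_\gamma=\max_{s,t\in\gamma}|f_s-f_t|$. Then $O_\gamma\le1$ and $PO_\gamma\le\ell(\gamma)$. Also $\sum\ell(\gamma)^q\le L$, the sum being over the runs. With independent uniform variables $\omega_i$, Jensen's inequality and a union bound give

$$E\max_\gamma\sum_{i=1}^nO_\gamma(X_i)\le E\max_\gamma\sum_{i=1}^n1_{\{O_\gamma(X_i)>\omega_i\}}\le2q+\sum_{j>2q}\sum_\gamma(n\ell(\gamma))^j\le2q+L.$$

In the last step we used $(n\ell)^{2q}\le\ell^q$ and $n\ell\le1/2$. So the left side of (6.1) is at most $k(2q+L)$, and Lemma 6.3 applies. □

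In the examples, distances are truncated at one.

6.4. EXAMPLES. A countable subset of a rectifiable curve needs only one path. This contains Theorem 7.4 of Giné and Zinn (1984). A sequence with $\sum_md(o,t_m)^q<\infty$ needs one generation of paths, and this is Dudley's theorem on sequences of sets.

A countable subset of the graph of $\sin(1/x)$, $0<x\le1$, also satisfies (a), although the graph has infinite length. Since (c) passes to subsets, we may add countably many points. Take the segment $\{0\}\times[-1,1]$ as the first generation. Cut the $m$th arc of the graph into $O(m)$ pieces of length at most $1/m$, and join each piece horizontally to the segment. Then $q=3$ works.

6.5. EXAMPLE. Suppose that every ball of $T$ contains finite sets with arbitrarily large $\operatorname{mst}$. Then (a)–(d) fail. Indeed, let $F_*$ be the infimum over $y$ and $r$ of the supremum over $A$ of $F(y,r)$. Corollary 4.3(b) gives $F_*\ge F_*+1/2e$, so $F_*=\infty$.

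This applies to dense subsets of the square. It also applies to dense subsets of $\{0,1\}^{\mathbb N}$ with $d(s,t)=2^{-j}$, where $j$ is the first place at which $s$ and $t$ differ. The covering numbers of this space have the same order, $1/\varepsilon$, as those of $[0,1]$. Yet on $[0,1]$ condition (1.1) gives the CLT, while here it does not even give the LLN.

6.6. REMARK. For a class of sets, (6.1) shows that $E\ln\Delta_n=O(\ln n)$. Indeed, each trace on the sample differs from one of $n^B$ traces in a number of points whose maximum has bounded mean. On the other hand, $E\ln\Delta_n$ is of order $n$ for a class that is not Glivenko–Cantelli (Vapnik and Červonenkis, 1971). So either every $d$-dominated class of sets has $E\ln\Delta_n=O(\ln n)$, or some such class has $E\ln\Delta_n$ of order $n$.

**7. The case of higher moments.** For functions other than indicators, an $L_p$ condition on the increments does not reduce to an $L_1$ condition. The two limit theorems are nevertheless still equivalent. In this section $K$ may depend on $T$ and $p$.

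7.1. THEOREM. *Let $1\le p<\infty$ and let $(T,d)$ be a countable metric space. Suppose that every class of $[0,1]$-valued functions with $\|f_s-f_t\|_{L_p(P)}\le d(s,t)$, on any probability space, is Glivenko–Cantelli. Then every such class is Donsker.*

PROOF. Say that a $[0,1]$-valued process $Y$ on $T$ has *size* at most $\Lambda$ if $\|Y_t\|_p\le\Lambda$ and $\|Y_s-Y_t\|_p\le\Lambda d(s,t)$ for all $s,t$. Let $Q_k(Y)$ be the probability that $k$ independent copies of $Y$ all equal one at some common point.

*Step 1: a uniform form of the hypothesis.* There are $\theta\in(0,1]$ and $k$ such that $Q_k(Y)\le1/2$ for every $Y$ of size at most $\theta$. Otherwise, take independent $Y^j$ of size at most $2^{-j-1}$ with $Q_j(Y^j)>1/2$. Then $Y=\sup_{j\ge1}Y^j$ has size at most $1/2$, so $EY_t\le1/2$ for all $t$. But $Q_j(Y)>1/2$ for every $j$, which contradicts the LLN.

Put $\kappa=pk$. Let finitely many processes $Y^a$, each of size at most $\Lambda\ge1$, vanish outside disjoint subsets of $T$. We claim that

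$$\sum_aQ_k(Y^a)\le(2\Lambda/\theta)^\kappa. \tag{7.1}$$

Make the $Y^a$ independent, keep each with probability $\beta=(\theta/2\Lambda)^p$, and add those kept. The sum has size at most $\theta$. Hence $1-\prod_a(1-\beta^kQ_k(Y^a))\le1/2$, which gives (7.1).

Apply (7.1) to $Y^a_t=\zeta\,(1-d(t,y_a)/r)^+$, where $r\le1$, the $y_a$ are $2r$ apart, and $\zeta$ is Bernoulli with mean $r^p$. These processes have size at most one, and $Q_k(Y^a)=r^\kappa$. It follows that

$$\text{a set whose points are }r\text{ apart has at most }Kr^{-\kappa}\text{ points},\qquad r\le1. \tag{7.2}$$

*Step 2: cells.* Fix a class as in the statement, a finite set $A$, and a large $n$. How large $n$ must be will not depend on $A$. Put

$$r_0=n^{-8(k+1+\kappa)},\qquad r_{l+1}=r_l^2,\qquad H_l=5\kappa\log_2(1/r_l),\qquad s_l=r_l/2H_l.$$

Choose $J\ge1$ with $\#A\le r_J^{-2\kappa}$, and let $A_J=A$. We construct sets $A_l\subset A_{l+1}$ with $\#A_l\le r_l^{-2\kappa}$, for $l=J-1,\dots,0$. The construction is the ball growing procedure of Linial and Saks (1993).

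Among the available points of $A_{l+1}$, pick $x$. Take the least $i\ge0$ for which $B(x,(i+1)s_l)$ contains at most twice as many available points as $B(x,is_l)$. Make the latter points a *cluster*, and set aside the other available points of the larger ball. Repeat until no points are available. This round puts at least half of the points into clusters. Start a new round with the points set aside, and so on.

Since $1+\log_2\#A_{l+1}\le H_l$, there are at most $H_l$ rounds, and every cluster has diameter at most $r_l$. Clusters of the same round are more than $s_l$ apart. Let $A_l$ contain one point from each cluster. By (7.2), $\#A_l\le KH_ls_l^{-\kappa}\le r_l^{-2\kappa}$.

Passing repeatedly from a point to the representative of its cluster defines maps $\pi_l:A\to A_l$. For $l<J$, the *cell* $E_y=\pi_l^{-1}(y)$ lies within $2r_l^2$ of the cluster of $y$. So cells from the same round are more than $s_l/2$ apart. The processes

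$$Y^{l,y}_t=1\wedge\Big(2n\,\big(1-4d(t,E_y)/s_l\big)^+\,|f_t-f_y|(X_1)\Big)$$

from one round therefore have disjoint supports. They have size at most $2n(1+16H_l)$, because $d(t,y)\le2r_l$ on the support. By (7.1),

$$\sum_{y\in A_l}Q_k(Y^{l,y})\le KH_l^{\kappa+1}n^\kappa. \tag{7.3}$$

*Step 3: few sample points deviate together.* Say that $X_i$ *jumps* at $y\in A_{l+1}$ if $|f_y-f_{\tilde y}|(X_i)>r_l^{1/2}$, where $\tilde y\in A_l$ represents the cluster of $y$. This has probability at most $r_l^{1/2}$.

Let $k'=\lceil16\kappa\rceil+4$. Consider the event that, for some $t\in A$, at least $k+k'$ of the points $X_1,\dots,X_n$ satisfy $|f_t-f_{\pi_0t}|(X_i)>1/n$.

Since $\sum r_l^{1/2}\le1/2n$, one of these sample points jumps at some $y=\pi_{l+1}t$. Take the least such $l$. Then one of two things happens.

- At least $k'$ sample points jump at $y$.
- One sample point jumps at $y$, and $k$ others satisfy $|f_t-f_y|(X_i)\ge1/2n$. In this case $l+1<J$, and $Y^{l+1,y}_t=1$ at these $k$ points.

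By independence and (7.3), the event has probability at most

$$\sum_{l\ge0}\Big[r_l^{-4\kappa}(nr_l^{1/2})^{k'}+Kn^{k+1+\kappa}H_{l+1}^{\kappa+1}r_l^{1/2}\Big]\le2\sum_{l\ge0}r_l^{1/4}\le\frac1n.$$

Thus, for $\pi=\pi_0$, the left side of (6.1) is at most $k+k'+2$. Moreover, $\#A_0$ is bounded by a fixed power of $n$, and $d(t,\pi_0t)\le2r_0\le1/n$. By (7.2) and Lemma 6.3, the class is Donsker. □

7.2. REMARK. The theorem fails for $p=\infty$. Let $T=\mathbb N$ and $d(j,k)=a_j+a_k$ for $j\neq k$, where $a_k=\frac12(\ln(k+2))^{-1/4}$. Every $[0,1]$-valued class with $\|f_j-f_k\|_\infty\le d(j,k)$ is totally bounded in $L_\infty$, hence Glivenko–Cantelli. The class $f_k=\frac12+a_k\varepsilon_k$ is of this kind and is not pregaussian.
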